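\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\rm T}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Adaptive Identification of Nonlinear Time-delay Systems without a Grid of Candidate Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An output-based identifier is designed for nonlinear plants in which the number of delays, their real values and the associated matrices are unknown, with no prior bounds on any of them. The plant is assumed to have bounded solutions and matched uncertainty, and to satisfy a linear matrix inequality (LMI) in its known matrices. The estimates then converge under a weak excitation condition. If the regressor also settles exponentially to a periodic, almost periodic or stationary random regime, convergence is exponential and H\"older robust to small measurement noise, without differentiability of the nonlinearities. For locally Lipschitz nonlinearities, a random binary input almost surely supplies the excitation whenever the plant is identifiable at all. For real-analytic nonlinearities, an explicit multisine input gives the exponential rate without a steady regime, provided that the input acts on every combination of delayed regressors. With exact measurements, the same input identifies the parameters of every identifiable analytic plant with bounded solutions, with no matching condition and no LMI.
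\end{abstract}

\section{Introduction}

This paper deals with on-line recovery of the delays, coefficients and state of a nonlinear plant from its input and output. For linear delay systems, identifiability was characterized by Belkoura and Orlov (2002), adaptive identifiers were built by Orlov et al. (2003), and algebraic estimators by Belkoura et al. (2009). For nonlinear ones, identifiability tests are due to Jauberthie and Trav\'e-Massuy\`es (2010) and Zheng et al. (2013).

The closest work is Furtat and Orlov (2020). It proves asymptotic convergence of a gradient identifier for single-input single-output nonlinear plants with matched uncertainty. The delays must be known or must lie in a known finite set, and the LMI contains the unknown matrices. The input must be periodic. Persistent excitation (PE), identifiability and observability are postulated.

General methods for nonlinearly parameterized systems include the search-based observer of Tyukin et al. (2013), the supervisory observer of Chong et al. (2015) and the moving horizon estimator of Schiller and M\"uller (2023). Taghavifar and Delgado Aguilar (2026) relax matching for delay-free plants with linear parameters. These methods use a parameter vector of known dimension, and they assume excitation or test it on the data. For analytic systems without delays, inputs that distinguish all distinguishable states exist by Sussmann (1979) and Sontag and Wang (2008). See also Boull\'e et al. (2026) on identification from a single experiment.

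These results do not give an exponentially convergent identifier for an unknown number of real delays. There are two obstacles. The regressor need not be differentiable in a delay. Even when it is, a change of a delay can be cancelled to first order by a change of a coefficient, so linearization gives no rate. Our contributions, for plants with bounded solutions and any number of inputs and outputs, are:

\begin{enumerate}
\item[(i)] for matched plants satisfying a parameter-free LMI, an identifier of the number of delays, their values and the matrices, which converges under weak excitation, and does so exponentially if the regressor settles exponentially to a recurrent regime (Theorem \ref{Th2}, the main result);
\item[(ii)] for such plants with locally Lipschitz nonlinearities, a proof that a random binary input almost surely gives this excitation under an identifiability condition that is also necessary (Theorem \ref{Th3});
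\item[(iii)] for analytic nonlinearities, an explicit input that removes the recurrence assumption under a controllability-type condition, and removes matching and the LMI if only noise-free parameter convergence for identifiable plants is sought (Theorem \ref{Th4}).
\end{enumerate}

Section \ref{sec2} states the problem. Section \ref{sec3} treats known delays by standard tools and prepares Section \ref{sec4} on unknown delays. Sections \ref{sec5} and \ref{sec6} construct the inputs. An example is worked out in Section \ref{sec7}, and Section \ref{sec8} concludes.

\textit{Notations}. We write $|\cdot|$ for the Euclidean norm, $\|f\|_I=\sup_I|f|$, and $\col\{\cdot\}$ for a stacked vector. The positive constants $K$, $c$, $\lambda$ may change from line to line. They may depend on the plant, its initial data and its input, but not on time or on the noise.

\section{Problem Formulation}\label{sec2}

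The plant is
\begin{equation}\label{plant}
\begin{aligned}
\dot x(t)&=\sum_{j=0}^{q}M_j\Phi(t-h_j)+T_0\sum_{i=1}^{k}\kappa_i\Phi(t-\tau_i),\qquad y=Cx,\\
\Phi&=\col\{x,\varphi(x),\psi(y),u\},
\end{aligned}
\end{equation}
with $x\in\R^n$, $y\in\R^p$ and a bounded measurable input $u\in\R^m$. The matrices $C$, $T_0$, $M_j=[A_j^0\ D_j^0\ G_j^0\ B_j^0]$, the nominal delays $0=h_0<\dots<h_q$ and the functions $\varphi,\psi$ are known. The function $\varphi$ has global Lipschitz constant $L$, and $\psi$ is piecewise continuous and locally bounded. An initial datum is a bounded continuous $x$ together with a bounded measurable $u$ on $(-\infty,0]$.

For $t\ge0$ we measure $u$ and $y_w=y+w$, where $|w(t)|\le\bar w\le1$ and $\bar w$ is known. Whenever $\bar w>0$, we require $\psi$ to be locally Lipschitz.

The unknown is the tuple
\[
\theta=(k,\tau_1,\dots,\tau_k,\kappa_1,\dots,\kappa_k),\qquad 0\le\tau_1<\dots<\tau_k,\quad \kappa_i\ne0 .
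\]
For a signal $v$, put $(\theta*v)(t)=\sum_i\kappa_iv(t-\tau_i)$. Let $\dist(\theta',\theta)=1$ if $k'\ne k$, and otherwise
\[
\dist(\theta',\theta)=\min\big\{1,\ \max_i(|\tau_i'-\tau_i|+|\kappa_i'-\kappa_i|)\big\}.
\]
Prior knowledge is a set $\mathcal P\ni\theta$ that is closed in this metric and semialgebraic for each $k$. It may be the set of all tuples. The setting of Furtat and Orlov (2020) is $m=p=1$, $\bar w=0$, with all $\tau_i$ among the known numbers $h_j$.

\begin{assumption}\label{A1}
Under a bounded input, every solution of \eqref{plant} is bounded on $[0,\infty)$.
\end{assumption}

\begin{assumption}\label{A2}
The matrix $CT_0$ is square and invertible. With $H=(CT_0)^{-1}$ and $\Pi=I-T_0HC$, there are $P>0$ and $S_j>0$ such that the quadratic form
\begin{equation}\label{lmi}
\begin{aligned}
\Psi={}&2\varepsilon_0\T P\Pi\sum_{j=0}^q(A_j^0\varepsilon_j+D_j^0\zeta_j)
+\sum_{j=1}^q(\varepsilon_0\T S_j\varepsilon_0-\varepsilon_j\T S_j\varepsilon_j)\\
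&+\sum_{j=0}^q(L^2|\varepsilon_j|^2-|\zeta_j|^2)
\end{aligned}
\end{equation}
is negative definite on the subspace where all $\varepsilon_j\in\ker C$.
\end{assumption}

Assumption \ref{A1} is that of Furtat and Orlov (2020). Assumption \ref{A2} is an LMI in known matrices only, and it follows from their conditions. Indeed, their Lyapunov computation needs $PT_0=C\T$ and negativity of \eqref{lmi} on the whole space, with $\Pi A_j^0$, $\Pi D_j^0$ replaced by $A_j-Y_j$, $D_j$. Here the true matrices $A_j,D_j$ differ from $A_j^0,D_j^0$ by terms with left factor $T_0$. The gains $Y_j$ must vanish on $\ker C$, because only the output error is measured. For $\varepsilon_0\in\ker C$ one has $\varepsilon_0\T PT_0=0$, so the two forms agree on our subspace.

The objective is to obtain $x(t)-\hat x(t)\to0$ and $\dist(\hat\theta(t),\theta)\to0$ when $\bar w=0$, together with a rate and a bound on the effect of noise.

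\section{Identifier design for known delays}\label{sec3}

The unknown term of \eqref{plant} is annihilated by $\Pi$. As in unknown-input observers (see, e.g., Corless and Tu, 1998), the state can therefore be estimated first. Set
\begin{equation}\label{obs}
\begin{aligned}
\dot z&=\Pi\sum_jM_j\hat\Phi(t-h_j), & \hat x&=z+T_0Hy_w,\\
\dot\eta&=-\eta+y_w+C\sum_jM_j\hat\Phi(t-h_j), & Y&=H(y_w-\eta),\\
\dot{\hat\phi}&=-\hat\phi+\hat\Phi, & \hat\Phi&=\col\{\hat x,\varphi(\hat x),\psi(y_w),u\}.
\end{aligned}
\end{equation}
The states $z,\eta,\hat\phi$ start from zero, and $\hat\Phi=\hat\phi=0$ for $t<0$. The exact filtered regressor
\[
\phi(t)=\int_{-\infty}^te^{s-t}\Phi(s)\,ds
\]
is bounded and Lipschitz on $\R$.

When the delays are known, write $\kappa=[\kappa_1\ \dots\ \kappa_k]$ and $v_\tau(t)=\col\{v(t-\tau_i)\}$. Zero matrices $\kappa_i$ are allowed in this section, so a known grid is covered. The update law is
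\begin{equation}\label{grad}
\dot{\hat\kappa}=\Gamma(Y-\hat\kappa\hat\phi_\tau)\hat\phi_\tau\T
\end{equation}
with a scalar $\Gamma>0$. It is analysed under the conditions
\begin{gather}
\int_t^{t+T}\Phi_\tau\Phi_\tau\T\,ds\ge\alpha I\quad\text{for some $T,\alpha>0$ and all large $t$},\label{PE}\\
\lim_{\ell\downarrow0}\ \sup_{t\ge0}\int_t^{t+1}|\Phi(s+\ell)-\Phi(s)|^2ds=0.\label{reg}
\end{gather}
Condition \eqref{reg} excludes ever faster chattering. It holds automatically if $\psi$ is continuous and $u$ is periodic or uniformly continuous.

\begin{theorem}\label{Th1}
Let Assumptions \ref{A1} and \ref{A2} hold. Then, whether or not the delays are known,
\begin{equation}\label{est1}
|x-\hat x|+|\phi-\hat\phi|+|Y-\theta*\phi|\le K(e^{-\lambda t}+\bar w),\qquad t\ge0 .
\end{equation}
If the delays are known, \eqref{PE} and \eqref{reg} hold, and $\bar w$ is small enough, then \eqref{grad} gives $|\hat\kappa(t)-\kappa|\le K(e^{-\lambda t}+\bar w)$.
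\end{theorem}

\begin{proof}
We treat the state first and the parameters second.

\subsection{State estimation}
Since $C\Pi=0$, the error $\varepsilon=\Pi x-z$ lies in $\ker C$. Also $x-\hat x=\varepsilon-T_0Hw$. Put $\zeta=\varphi(x)-\varphi(x-\varepsilon)$, so that $|\zeta|\le L|\varepsilon|$. Since $\Pi T_0=0$, for $t\ge h_q$ we have
\[
\dot\varepsilon=\Pi\sum_j\big[A_j^0\varepsilon(t-h_j)+D_j^0\zeta(t-h_j)\big]+O(\bar w).
\]
Let
\[
V=\varepsilon\T P\varepsilon+\sum_{j\ge1}\int_{t-h_j}^te^{2\lambda(s-t)}\varepsilon(s)\T S_j\varepsilon(s)\,ds .
\]
With $\varepsilon_j=\varepsilon(t-h_j)$ and $\zeta_j=\zeta(t-h_j)$, for small $\lambda$,
\[
\dot V+2\lambda V\le\Psi+K\lambda\sum_j|\varepsilon_j|^2+K\bar w|\varepsilon_0|\le K\bar w^2 .
\]
Thus $x-\hat x$ and $\Phi-\hat\Phi$ are $O(e^{-\lambda t}+\bar w)$. Moreover,
\[
\tfrac{d}{dt}(y-\eta)=-(y-\eta)+CT_0\,\theta*\Phi+O(e^{-\lambda t}+\bar w).
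\]
Integrating this equation and that of $\phi-\hat\phi$, with $\lambda<1$, gives \eqref{est1}.

\subsection{Parameter estimation}
Let $|b|=1$ and $v=b\T\phi_\tau$, so that $b\T\Phi_\tau=\dot v+v$. By \eqref{reg}, there is $\ell\le1$, independent of $b$ and of large $t$, such that the moving average $\ell^{-1}\int_s^{s+\ell}b\T\Phi_\tau$ is within $\sqrt\alpha/2$ of $b\T\Phi_\tau$ in $L^2(t,t+T)$. The modulus of this average is at most $(1+2/\ell)\|v\|_{[t,t+T+1]}$. Hence \eqref{PE} gives
\begin{equation}\label{fPE}
\|b\T\phi_\tau\|_{[t,t+T+1]}\ge c\qquad\text{for $|b|=1$ and large $t$.}
\end{equation}
As $\phi_\tau$ is Lipschitz, it is PE. By \eqref{est1}, so is $\hat\phi_\tau$, uniformly for small $\bar w$. The error $\tilde\kappa=\hat\kappa-\kappa$ obeys
\[
\dot{\tilde\kappa}=-\Gamma\tilde\kappa\hat\phi_\tau\hat\phi_\tau\T+O(e^{-\lambda t}+\bar w).
\]
For a bounded PE regressor the homogeneous equation is uniformly exponentially stable (Sastry and Bodson, 1989, Section 2.5). Variation of constants finishes the proof.
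\end{proof}

\begin{remark}
Theorem \ref{Th1} uses no periodicity, identifiability or observability assumption. Condition \eqref{reg} serves only to avoid differentiating $y$. If $\bar w=0$, it can be dropped by replacing $Y$ and $\hat\phi$ in \eqref{grad} with $H(\dot y-C\sum_jM_j\hat\Phi(t-h_j))$ and $\hat\Phi$.
\end{remark}

\section{Case of an unknown number of real delays}\label{sec4}

For $R=1,2,\dots$ let
\[
\mathcal K_R=\{\theta'\in\mathcal P:\ k'\le R,\ \ \tau_i'\le R,\ \ \tau'_{i+1}-\tau'_i\ge1/R,\ \ 1/R\le|\kappa_i'|\le R\}.
\]
These compact sets increase to $\mathcal P$. Define the residual and its measurable counterpart by
\[
\rho_{\theta'}=\theta'*\phi-\theta*\phi,\qquad J_t(\theta')=\|Y-\theta'*\hat\phi\|_{[t/2,t]} .
\]
At time $t$ the identifier finds the least integer $R_t\le t$ for which
\begin{equation}\label{id}
\min_{\mathcal K_{R_t}}J_t\le 1/t+\sqrt{\bar w},
\end{equation}
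and returns any $\hat\theta(t)\in\mathcal K_{R_t}$ that minimizes $J_t$ to within $e^{-t}$. If there is no such integer, $\hat\theta(t)$ is arbitrary. Updating at integer times is enough.

\begin{assumption}\label{A3}
For each $\theta'\in\mathcal P\setminus\{\theta\}$, one has $\liminf_{t\to\infty}\|\rho_{\theta'}\|_{[t/2,t]}>0$.
\end{assumption}

\begin{assumption}\label{A4}
There is a bounded continuous $\phi^\infty$ on $\R$ with $|\phi(t)-\phi^\infty(t)|\le Ke^{-\lambda t}$ for $t\ge0$. It is recurrent in the following sense: for every $\epsilon>0$ and all large $t$, some $T\in[0.7t,0.8t]$ satisfies
\begin{equation}\label{rec}
\|\phi^\infty(\cdot+T)-\phi^\infty\|_{[-1/\epsilon,1/\epsilon]}\le\epsilon .
\end{equation}
\end{assumption}

Assumption \ref{A3} asks for no uniformity in $\theta'$. By \eqref{fPE}, it follows from \eqref{reg} if \eqref{PE} holds, for each $\theta'$, on the union of the delays of $\theta$ and $\theta'$. When $\mathcal P$ confines the delays to a grid, PE on that grid, as assumed by Furtat and Orlov (2020), is therefore enough together with \eqref{reg}.

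Periodic and almost periodic functions are recurrent. So is almost every path of a stationary process with bounded continuous paths. To see this, take a countable base of $C(\R)$ with the topology of locally uniform convergence. By Birkhoff's theorem, almost every path returns, under integer shifts, to each basic set containing it with a positive limiting frequency. Under Assumption \ref{A4}, Assumption \ref{A3} says only that $\theta'*\phi^\infty\not\equiv\theta*\phi^\infty$ for $\theta'\ne\theta$.

\begin{theorem}\label{Th2}
Let Assumptions \ref{A1}--\ref{A3} hold. There are $t_0,\bar w_0>0$ such that, for $t\ge t_0$ and $\bar w\le\bar w_0$, identifier \eqref{obs}, \eqref{id} returns the true number of delays. Moreover, $\dist(\hat\theta(t),\theta)\to0$ as $t\to\infty$ and $\bar w\to0$. If Assumption \ref{A4} also holds, then for some $\gamma\in(0,1]$
\begin{equation}\label{main}
\dist(\hat\theta(t),\theta)\le K\big(e^{-\lambda t}+\bar w^{\gamma}\big).
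\end{equation}
The state estimate satisfies \eqref{est1} in all cases.
\end{theorem}

The proof uses two classical facts.

(F1) Every ideal $\mathcal I$ of holomorphic germs at a point of $\mathbb C^d$ is finitely generated. Suppose the components of an entire map $F$ generate $\mathcal I$. Then there are a closed polydisc $U$ centred at the point and a constant $K$ such that each entire $f$ with germ in $\mathcal I$ equals $\sum_ja_jF_j$ on $U$, with $\|a_j\|_U\le K\|f\|_U$ (Cartan's theorem; Gunning and Rossi, 1965, Sections II.B and II.D).

(F2) If $f,g$ are continuous subanalytic functions on a compact subanalytic set and $f^{-1}(0)\subset g^{-1}(0)$, then $|g|\le K|f|^\gamma$ for some $\gamma\in(0,1]$ (\L ojasiewicz inequality; Bierstone and Milman, 1988, Theorem 6.4).

Controlling an infinite analytic family by division with bounds is a known device in the theory of Bautin ideals (Fran\c coise and Yomdin, 1997). Here the family is created by Gaussian smoothing, which makes the residual analytic in the delays however rough the plant is.

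\begin{proof}
There are three steps.

\subsection{Convergence}
Let $R$ be the least integer with $\theta\in\mathcal K_R$, and put $\epsilon_t=e^{-\lambda t}+\bar w$. By \eqref{est1}, after decreasing $\lambda$,
\begin{equation}\label{Jrho}
\big|J_t(\theta')-\|\rho_{\theta'}\|_{[t/2,t]}\big|\le K\epsilon_t,\qquad\theta'\in\mathcal K_R .
\end{equation}
Since $\phi$ is bounded and Lipschitz, the map $\theta'\mapsto\rho_{\theta'}$ is continuous into $L^\infty(\R)$. Assumption \ref{A3} and a finite covering then give
\begin{equation}\label{away}
\liminf_{t\to\infty}\ \min_{\theta'\in\mathcal K}\|\rho_{\theta'}\|_{[t/2,t]}>0
\end{equation}
for every compact $\mathcal K\subset\mathcal P\setminus\{\theta\}$.

Let $t$ be large and $\bar w$ small. The sets $\mathcal K_{R'}$ with $R'<R$ fail test \eqref{id}, by \eqref{Jrho} and \eqref{away}. The set $\mathcal K_R$ passes it, because $J_t(\theta)\le K\epsilon_t\le1/t+\sqrt{\bar w}$. Hence $R_t=R$ and
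\begin{equation}\label{small}
\|\rho_{\hat\theta(t)}\|_{[t/2,t]}\le K\epsilon_t .
\end{equation}
Apply \eqref{away} to $\{\theta'\in\mathcal K_R:\dist(\theta',\theta)\ge\delta\}$ for each $\delta>0$. This proves convergence, and $\delta=1$ gives the true number of delays.

\subsection{A H\"older inequality in the steady regime}
Let Assumption \ref{A4} hold. If $k=0$ nothing remains to be proved, so let $k\ge1$ and consider tuples with $k'=k$. The function
\[
Z(z)=\int_\R e^{-(z-v)^2}\phi^\infty(v)\,dv
\]
is entire. Hence, for each $s\in\R$, the map
\[
F_s(\theta')=\sum_i\kappa_i'Z(s-\tau_i')-\sum_i\kappa_iZ(s-\tau_i)
\]
is entire in the complex variables $(\tau',\kappa')$. For real $\theta'$ it is the Gaussian convolution, at time $s$, of $\rho^\infty_{\theta'}=\theta'*\phi^\infty-\theta*\phi^\infty$.

Let $\mathcal I$ be the ideal of germs at $\theta$ generated by the components of all $F_s$, $s\in\R$. By (F1), it is generated by the components of some $F=\col\{F_{s_1},\dots,F_{s_N}\}$, and
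\begin{equation}\label{div}
|f(\theta')|\le K\|f\|_U\,|F(\theta')|,\qquad\theta'\in U,
\end{equation}
for all entire $f$ with germ in $\mathcal I$.

Suppose $F(\theta')=0$ for some $\theta'\in\mathcal K_R\cap U$. By \eqref{div}, $F_s(\theta')=0$ for all $s$. The translates of the Gaussian span a dense subspace of $L^1(\R)$, so $\rho^\infty_{\theta'}\equiv0$. Then $\rho_{\theta'}(t)\to0$, and Assumption \ref{A3} forces $\theta'=\theta$. Therefore (F2) yields
\begin{equation}\label{loj}
\dist(\theta',\theta)\le K|F(\theta')|^\gamma,\qquad\theta'\in\mathcal K_R\cap U .
\end{equation}

\subsection{Transfer to the current window}
Put $F^{(T)}=\col\{F_{s_1+T},\dots,F_{s_N+T}\}$. We have
\[
Z(z+T)-Z(z)=\int_\R e^{-(z-v)^2}[\phi^\infty(v+T)-\phi^\infty(v)]\,dv .
\]
Thus $\|F^{(T)}-F\|_U\to0$ as $\epsilon\to0$, uniformly over all $T$ that satisfy \eqref{rec}. The components of $F^{(T)}-F$ belong to $\mathcal I$. By \eqref{div}, one can therefore fix $\epsilon$ so that, for all such $T$,
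\[
|F^{(T)}(\theta')-F(\theta')|\le\tfrac12|F(\theta')|\qquad\text{at every }\theta'\in U .
\]
For large $t$ choose such a $T$ in $[0.7t,0.8t]$. Each $s_j+T$ is then at distance at least $t/10$ from the complement of $[t/2,t]$. Bounding the Gaussian tails, we obtain for $\theta'\in\mathcal K_R\cap U$
\[
|F(\theta')|\le2|F^{(T)}(\theta')|\le K\big(\|\rho_{\theta'}\|_{[t/2,t]}+e^{-\lambda t}\big).
\]
By the first step, $\hat\theta(t)\in\mathcal K_R\cap U$ for large $t$ and small $\bar w$. Now \eqref{small} and \eqref{loj} give \eqref{main}. Since $\dist\le1$, enlarging $K$ covers the other values of $t$ and $\bar w$.
\end{proof}

\begin{remark}
Each update stores a growing data window and solves finite-dimensional nonconvex problems globally. No complexity bound is claimed, and $\lambda$ and $\gamma$ are not explicit. Section \ref{sec7} shows that a linear noise gain cannot be expected in general.
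\end{remark}

\section{Excitation of nonsmooth plants}\label{sec5}

From now on $\psi$ is locally Lipschitz. Fix $a>0$, and call an input admissible if its components lie in $[-a,a]$. We use three properties of the plant $\theta$. In each of them the input may depend on everything listed before it.

\begin{enumerate}
\item[(P1)] For each $\theta'\in\mathcal P\setminus\{\theta\}$ and each common initial datum, some admissible input makes the states of the two plants differ.
\item[(P2)] For each $\theta'\in\mathcal P\setminus\{\theta\}$ and each pair of initial data with the same past input, some admissible input makes the outputs of the two plants differ.
\item[(P3)] For any finitely many distinct $\sigma_i\ge0$, any rows $b_i$ not all zero, and any initial datum, the signal $\sum_ib_i\Phi(t-\sigma_i)$, $t>0$, is not the same (almost everywhere) for all admissible inputs.
\end{enumerate}

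The identifiability properties (P1) and (P2) are necessary for identification over $\mathcal P$ from all initial data. If either fails, two different plants produce the same measurements under every admissible input, so no identifier converges for both. Property (P3) is of controllability type. It implies (P1) when $T_0$ has full column rank.

We say that the plant \emph{forgets exponentially} if for each $B$ there are $K,\lambda$ with the following property. Under any common input that is admissible on $\R$, any two solutions with initial functions bounded by $B$ satisfy $|x(t)|\le K$ and $|x(t)-x'(t)|\le Ke^{-\lambda t}$ for $t\ge0$.

\begin{theorem}\label{Th3}
Let Assumptions \ref{A1}, \ref{A2} and property (P1) hold, with $\psi$ locally Lipschitz. Let the components of $u$ be independent stationary telegraph signals, switching between $\pm a$ at unit-rate Poisson times. Then, for each initial datum, Assumption \ref{A3} holds almost surely, so the identifier converges as in Theorem \ref{Th2}. If the plant also forgets exponentially, then \eqref{main} holds almost surely.
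\end{theorem}

\begin{proof}
Fix $\theta'\ne\theta$ in $\mathcal P$, an integer $B$, and a number $D$ larger than all delays of both plants. Let $\mathcal H$ be the set of histories on $[-D,0]$ in which $u$ is admissible and $x$ is bounded by $B$ and $B$-Lipschitz. Give $x$ the uniform topology and inputs the weak $L^2$ topology on bounded intervals. Then $\mathcal H$ is compact. Since $u$ enters \eqref{plant} linearly, Gronwall's inequality shows that the solution depends continuously on the history and the future input, uniformly on bounded intervals.

For each history in $\mathcal H$ there are an admissible input and $T>0$ such that
\[
\Lambda=\int_0^Te^{s-T}(\theta'*\Phi-\theta*\Phi)(s)\,ds\ne0 .
\]
Otherwise the solution of plant $\theta$ would solve plant $\theta'$ for every admissible input, against (P1). The quantity $\Lambda$ is jointly continuous in the history, the input and $\theta'$. By compactness there are $c,T_*>0$, a neighbourhood $O$ of $\theta'$ and a finite Borel partition of $\mathcal H$ with the following property. Each cell has a time $T\le T_*$ and a nonempty relatively open set of admissible inputs on $[0,T_*]$ such that $|\Lambda|\ge c$ for all histories in the cell, all inputs in that set and all tuples in $O$.

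Inputs with values $\pm a$, prescribed initial signs and finitely many switchings are weakly dense among admissible inputs. They depend continuously on the switching times. Hence the telegraph signal falls in each of these finitely many open sets with probability at least some $p_0>0$, whatever its initial signs.

Call a block $[jT_*,(j+1)T_*]$ bad if the history at its start lies in $\mathcal H$ and the input misses the set assigned to its cell. Given the past, a block is bad with probability at most $1-p_0$. The probability that all blocks inside $[(\nu+1)/2,\nu]$ are bad is thus summable over integers $\nu$. By the Borel--Cantelli lemma, almost surely every late window $[t/2,t]$ contains a block that is not bad. For a block starting at $s$,
\[
\Lambda=\rho_{\theta'}(s+T)-e^{-T}\rho_{\theta'}(s).
\]
So, if the history eventually stays in $\mathcal H$, the lower limit in Assumption \ref{A3} is at least $c/2$ throughout $O$. For each $B$, countably many sets $O$ cover $\mathcal P\setminus\{\theta\}$. By Assumption \ref{A1}, each trajectory is eventually bounded by $B$ and $B$-Lipschitz for some integer $B$. This proves Assumption \ref{A3}.

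Now let the plant forget exponentially, and extend the telegraph signal to a stationary process on $\R$. The solutions started from the zero function at time $-s$ are uniformly bounded, and they are locally uniformly Cauchy as $s\to\infty$. Their limit $x^\infty$ depends on $u$ in a way that commutes with time shifts, so $(x^\infty,u)$ is stationary. The actual solution approaches $x^\infty$ exponentially. The filtered regressor of $(x^\infty,u)$ therefore satisfies Assumption \ref{A4} almost surely.
\end{proof}

\section{Excitation of analytic plants}\label{sec6}

Let $\mathcal S$ be the set of inputs
\begin{equation}\label{probe}
u_\mu(t)=a\sum_{j\ge1,\ j\equiv\mu\ ({\rm mod}\ m)}j^{-3}\sin(j^{5/3}t+\vartheta_j),\qquad\mu=1,\dots,m,
\end{equation}
with arbitrary phases $\vartheta_j$. This set is shift invariant and compact in the uniform norm, and its members have uniformly bounded derivatives.

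If Assumption \ref{A2} fails, for example when $T_0=I$ and $p<n$, observer \eqref{obs} is unavailable. We then fit the output directly. An \emph{$R$-fit} at time $t$ is a tuple $\theta'\in\mathcal K_R$ with a solution $x'$ of plant $\theta'$, from any initial datum and under the applied input, such that $|x'|\le R$ on $(-\infty,t]$ and $Cx'=y$ on $[0,t]$. Let $\check\theta(t)$ be the tuple of any $R$-fit with the least possible $R$.

\begin{theorem}\label{Th4}
Let $\varphi,\psi$ be real analytic, let Assumption \ref{A1} hold, and apply an input \eqref{probe} for $t\ge0$, from any initial datum.
\begin{enumerate}
\item[(a)] If (P2) holds and $\bar w=0$, then $\dist(\check\theta(t),\theta)\to0$. Here $T_0$ is arbitrary and Assumption \ref{A2} is not needed.
\item[(b)] If (P3) holds, then \eqref{PE} holds for every finite set of distinct delays. If Assumption \ref{A2} holds as well, identifier \eqref{obs}, \eqref{id} satisfies \eqref{main}, with no need of Assumption \ref{A4}.
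\end{enumerate}
\end{theorem}

The first lemma is a deterministic analogue of the lemma of Norris (1986). Related roughness arguments appear in Kuksin et al. (2020) and, for delay equations, in Chhaibi and Ekren (2016). Put $\beta=1/25$.

\begin{lemma}\label{L1}
For each $M$, the following holds for all small $\delta>0$, uniformly in $u\in\mathcal S$ and in intervals $I$ of length one. Let $\Sigma\subset[-M,M]$ have at most $M$ points, at least $\delta^\beta$ apart. Let $c_0$ and $c_{\sigma\mu}$ be bounded by $M$ and $M$-Lipschitz on $I$. If
\[
\dot v=c_0+\sum_{\sigma\in\Sigma}\sum_\mu c_{\sigma\mu}\dot u_\mu(t-\sigma),\qquad\|v\|_I\le\delta,
\]
then $\|c_0\|_I\le\delta^\beta$ and $\|c_{\sigma\mu}\|_I\le\delta^\beta$ for all $\sigma,\mu$.
\end{lemma}

\begin{proof}
Put $\omega_j=j^{5/3}$, $\ell=\delta^{1/20}$ and $J=\lceil\delta^{-3/10}\rceil$. Let $\chi$ be the triangular function of integral one on any subinterval of $I$ of length $\ell$. Integration by parts gives $|\int\chi c\,e^{{\rm i}\omega t}dt|\le K/(\ell|\omega|)$ for each coefficient $c$. Since $|\omega_i-\omega_j|\ge|i-j|j^{2/3}$, splitting the sum at $|i-j|=j/2$ gives
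\[
\sum_{i\ne j}\frac{i^{-4/3}}{|\omega_i-\omega_j|}\le Kj^{-5/3}.
\]
For $j\equiv\mu$, multiply the equation by $\chi e^{-{\rm i}(\omega_jt+\vartheta_j)}$ and integrate. The left side is $O(\delta\omega_j/\ell)$, and the nonresonant terms total $O(j^{-5/3}/\ell)$. Dividing by the resonant amplitude $aj^{-4/3}/2$ and writing $\bar c_{\sigma\mu}=\int\chi c_{\sigma\mu}$, we get
\begin{equation}\label{res}
\Big|\sum_\sigma\bar c_{\sigma\mu}e^{-{\rm i}\omega_j\sigma}\Big|\le K\ell^{-1}(\delta j^3+j^{-1/3})\le K\ell
\end{equation}
for $j=m\nu+\mu$ with $J<\nu\le2J$.

Van der Corput's estimate (Titchmarsh, 1986, Theorem 5.9) bounds a sum of $J$ consecutive terms $e^{{\rm i}g(\nu)}$ by $K(J\Delta^{1/2}+\Delta^{-1/2})$ when $|g''|$ is comparable to $\Delta$. For $\delta^\beta\le|s|\le2M$, take $\Delta=|s|J^{-1/3}$. The mean of $e^{{\rm i}\omega_js}$ over our indices is then at most $K(J^{-1/6}+|s|^{-1/2}J^{-5/6})\le K\ell$ in modulus.

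Multiply the sum in \eqref{res} by $e^{{\rm i}\omega_j\sigma_0}$, $\sigma_0\in\Sigma$, and average over $j$. This gives $|\bar c_{\sigma_0\mu}|\le K\ell$, and hence $\|c_{\sigma_0\mu}\|_I\le K\ell$ by the Lipschitz bound. Averaging the equation over subintervals of length $\ell$ now gives $\|c_0\|_I\le2\delta/\ell+K\ell$. Both bounds are below $\delta^\beta$ for small $\delta$.
\end{proof}

To iterate the lemma, call $f$ a \emph{delay function} if it is a real-analytic function of finitely many variables $x_\sigma,u_\sigma$, $\sigma\in\R$. The indices $\sigma$ are its \emph{shifts}, and $f(t)$ is its value at $x_\sigma=x(t-\sigma)$, $u_\sigma=u(t-\sigma)$. Consider any equation $\dot x=X$, where $X$ is a vector delay function with nonnegative shifts. Let $X_\sigma$ be $X$ with all shifts increased by $\sigma$. Put $\mathcal Lf=\sum_\sigma(\partial f/\partial x_\sigma)X_\sigma$, and let $\partial_{\sigma\mu}$ be the derivative in the $\mu$th component of $u_\sigma$. For Lipschitz inputs,
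\begin{equation}\label{chain}
\tfrac{d}{dt}f=\mathcal Lf+\sum_{\sigma,\mu}(\partial_{\sigma\mu}f)\,\dot u_\mu(t-\sigma).
\end{equation}
A \emph{word} $W$ of length $|W|\ge0$ is a composition of $|W|$ of these operators. It is \emph{active} if it contains some $\partial_{\sigma\mu}$. Let $\Sigma_r(f)$ be the finite set of sums of one shift of $f$ and at most $r$ shifts of $X$.

Take a bounded solution with $u\in\mathcal S$, and a unit interval $I$ such that the equation holds on $I-\Sigma_{r}(f)$ and the signals $Wf$, $|W|\le r$, are Lipschitz on $I$. If $\delta$ is small and the points of $\Sigma_r(f)$ are at least $\delta^{\beta^r}$ apart, then $r$ applications of Lemma \ref{L1} give
\begin{equation}\label{iter}
\|f\|_I\le\delta\quad\Longrightarrow\quad\|Wf\|_I\le\delta^{\beta^r}\ \text{ for all }|W|\le r .
\end{equation}
The threshold for $\delta$ depends only on $r$, on the size and extent of $\Sigma_r(f)$, and on the bounds and Lipschitz constants of these signals.

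The next lemma adapts to delays the Lie-series argument behind universal inputs (Sussmann, 1979).

\begin{lemma}\label{L2}
Let $(x,u)$ be a bounded solution on $(-\infty,0]$ with Lipschitz $u$, and let $f$ have nonnegative shifts. Continue the solution with any bounded input, for as long as it exists.
\begin{enumerate}
\item[(a)] If $Wf(0)=0$ for all words, then $f(t)=0$ for almost all $t>0$.
\item[(b)] If $Wf(0)=0$ for all active words, then $f(t)$, $t>0$, does not depend on the continuing input, up to null sets.
\end{enumerate}
\end{lemma}

\begin{proof}
A bounded input is a bounded almost-everywhere limit of Lipschitz continuations of $u$, and the solutions converge locally uniformly. So we may assume that $u$ is Lipschitz on $(-\infty,t_1]$, where $t_1>0$ is any time of existence.

For a delay function $g$ with Taylor coefficients $g_\alpha$ at the point occupied at time $t\in[0,t_1]$, put $[g]_s=\sum_\alpha|g_\alpha|s^{|\alpha|}$. The solution is bounded. Hence there is $s_0>0$ such that $[f]_{s_0}$, and the same quantity for each component of each $X_\sigma$ with $\sigma\ge0$, is bounded uniformly in $t$ and $\sigma$. The majorant $[\cdot]_s$ is submultiplicative and convex in $s$. The sum of $[\partial g]_s$ over all scalar variables equals $\frac{d}{ds}[g]_s$. Therefore
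\[
\sum_{|W|=1}[Wg]_s\le\frac{K[g]_{s'}}{s'-s},\qquad0\le s<s'\le s_0 .
\]
Using this $r$ times with steps $s_0/r$ gives, for a constant $K_0$,
\begin{equation}\label{maj}
E_r(t):=\sum_{|W|=r}|Wf(t)|\le K_0^{r+1}r! .
\end{equation}

In case (a), \eqref{chain} gives $E_j(t)\le K_1\int_0^tE_{j+1}$. Thus $E_j(t)\le(K_1t)^rK_0^{j+r+1}(j+r)!/r!$, which tends to zero as $r\to\infty$ if $t<1/(K_0K_1)$. Repeating the argument in steps of fixed length shows that all $E_j$ vanish on $[0,t_1]$.

In case (b), apply (a) to each $\partial_{\sigma\mu}\mathcal L^jf$. Then \eqref{chain} gives $\frac{d}{dt}\mathcal L^jf=\mathcal L^{j+1}f$ on $[0,t_1]$. By \eqref{maj}, $f(t)$ is analytic there. Its derivatives at zero are the numbers $\mathcal L^jf(0)$, which depend only on the past.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Th4}]
If $t_\nu\to\infty$, a subsequence of $(x,u)(\cdot+t_\nu)$ converges locally uniformly to a bounded solution on $\R$ with input in $\mathcal S$, by the Arzel\`a--Ascoli theorem. We call it a limit solution.

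\subsection{Identification without matching}
The true plant is an $R$-fit at all times for one fixed $R$, so $\check\theta(t)\in\mathcal K_R$. If (a) fails, then $\check\theta(t_\nu)\to\theta'\ne\theta$ for some $t_\nu\to\infty$. The fitted solutions are uniformly bounded, and uniformly Lipschitz on $[R+h_q,t_\nu]$. Shifting by $t_\nu$ and passing to a subsequence, we obtain bounded solutions $x,x'$ of the plants $\theta,\theta'$ on $(-\infty,0]$. They have the same input in $\mathcal S$ and the same output.

Regard the two plants as one system, and let $f$ be a component of $C(x-x')$. Letting $\delta\to0$ in \eqref{iter} on $I=[-1,0]$ gives $Wf(0)=0$ for all words. By Lemma \ref{L2}(a), the outputs agree under every future input. This contradicts (P2).

\subsection{Persistent excitation}
Fix distinct $\sigma_i\ge0$, and let $f_b$ be the delay function $\sum_ib_i\Phi(t-\sigma_i)$. We claim that there are $r$ and $c$ such that, for all $b$ and all large $t$,
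\begin{equation}\label{horm}
\max\{|Wf_b(t)|:\ W\text{ active},\ |W|\le r\}\ge c|b| .
\end{equation}
Otherwise there are $t_\nu\to\infty$ and unit vectors $b^\nu\to b$ with $|Wf_{b^\nu}(t_\nu)|\le1/\nu$ for all active words of length at most $\nu$. Along a limit solution, $Wf_b(0)=0$ for every active word. Lemma \ref{L2}(b) then contradicts (P3).

By \eqref{iter} and \eqref{horm}, $\|f_b\|_I$ is bounded below for $|b|=1$ and all late unit intervals $I$. As $\Phi$ is Lipschitz for $t\ge0$, this gives \eqref{PE}. Condition \eqref{reg} also holds, and Assumption \ref{A3} follows.

\subsection{Exponential rate}
Let Assumption \ref{A2} hold, with $t$ large and $\bar w$ small. By Theorem \ref{Th2}, $\theta'=\hat\theta(t)$ is as close to $\theta$ as we wish. We may assume $k\ge1$. The signal $\theta'*\Phi-\theta*\Phi=\dot\rho_{\theta'}+\rho_{\theta'}$ is uniformly Lipschitz on $I=[t-1,t]$. Averaging it over intervals of length $\sqrt{\epsilon_t}$ and using \eqref{small} gives
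\[
\|\theta'*\Phi-\theta*\Phi\|_I\le K\sqrt{\epsilon_t}=:\delta_0 .
\]
Take $r$ from \eqref{horm} for $\sigma_i=\tau_i$, and set $\delta_{\nu+1}=\delta_\nu^{\beta^r/2}$. Consider the offsets $o_0=0$ and $o_i=\tau_i'-\tau_i$. They have at most $Q=k(k+1)/2$ mutual distances. Hence, for some $0\le\nu\le Q$, none of these distances lies in $(\delta_\nu,\delta_{\nu+1}]$. For small $\delta_0$ we have $2\delta_\nu\le\delta_{\nu+1}$, so the relation $|o_i-o_j|\le\delta_\nu$ splits the offsets into classes.

Replace each offset by a representative of its class, taking $0$ for the class of $o_0$. Any row $f$ of the modified residual satisfies $\|f\|_I\le K\delta_\nu\le\delta_\nu^{1/2}$. It is a sum over the classes $g$ of functions $f_{b^g}$, each shifted by the representative of $g$. Here $b_i^g$ is the chosen row of
\[
\mathbf 1_{\{i\in g\}}\kappa_i'-\mathbf 1_{\{0\in g\}}\kappa_i .
\]
The set $\Sigma_r(f)$ is contained in a union of small translates of one fixed finite set, one translate per class. These translates are disjoint, and the points of their union are at least $\delta_{\nu+1}$ apart. By \eqref{iter}, $\|Wf\|_I\le\delta_{\nu+1}$ for $|W|\le r$.

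Fix a class $g$. Take the word that attains \eqref{horm} for $b^g$, and shift its indices by the representative of $g$. The operator $\mathcal L$ commutes with shifts, and the first input derivative applied annihilates the terms of all other classes. Hence $c|b^g|\le\delta_{\nu+1}$ for every class and every row.

Each $\kappa_i'$ is close to $\kappa_i\ne0$, so there can be no class other than that of $o_0$. Thus $|\tau_i'-\tau_i|\le\delta_\nu$ and $|\kappa_i'-\kappa_i|\le K\delta_{\nu+1}$. Both are at most $K\delta_{Q+1}$, which is a constant times a fixed positive power of $\epsilon_t$. This proves \eqref{main}.
\end{proof}

\section{Example}\label{sec7}

We adapt the example of Furtat and Orlov (2020), with nonlinearities chosen so that the assumptions can be verified exactly:
\begin{equation}\label{ex}
\begin{aligned}
\dot x_1={}&x_2,\qquad y=x_1+3x_2,\\
\dot x_2={}&-2x_1-4x_2-2y|y|+u(t)-u(t-\tau_4)\\
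&-0.1x_1(t-\tau_2)+a_2x_2(t-\tau_2)\\
&-0.5|\sin x_1(t-\tau_3)|-0.8|\sin x_2(t-\tau_3)| .
\end{aligned}
\end{equation}
Here $|a_2|\le0.2$, and $0=\tau_1<\tau_2<\tau_3<\tau_4$ are arbitrary. The identifier knows only the first line, $T_0=[0\ 1]\T$, $\varphi=\col\{|\sin x_1|,|\sin x_2|\}$ and $\psi=y|y|$. The set $\mathcal P$ consists of all tuples.

\emph{The LMI.} We have $q=0$, $L=1$, $D_0^0=0$, and $\Pi A_0^0\varepsilon=-\varepsilon/3$ on $\ker C$. Assumption \ref{A2} holds with $P=3I$.

\emph{Forgetting.} Let $\xi$ be the difference of two solutions with the same input. Put $V=10\xi_1^2+2\xi_1\xi_2+3\xi_2^2$ and $N=4\xi_1^2+22\xi_2^2$. The Cauchy--Schwarz inequality gives $|C\xi|\le0.82\sqrt N$. Since $y|y|$ is increasing,
\begin{align*}
\dot V&\le-N+2|C\xi|\big(0.07\sqrt{N(t-\tau_2)}+0.31\sqrt{N(t-\tau_3)}\big)\\
&\le-0.68N+0.06N(t-\tau_2)+0.26N(t-\tau_3).
\end{align*}
Adding weighted integrals of $N$ to $V$, as in Section \ref{sec3}, gives exponential decay of $\xi$ and a linear gain from additive disturbances. Comparison with the zero solution under zero input gives uniform boundedness. So Assumption \ref{A1} holds and the plant forgets exponentially.

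\emph{Property} (P3). Suppose that $\sum_i[g_i(x(t-\sigma_i))+b_i^uu(t-\sigma_i)]$ does not depend on the input, where each $g_i$ is a linear combination of the components of $x,\varphi,\psi$. Compare the zero input with a small step. The jumps show that all $b_i^u=0$. Next, on a bounded interval, every small $C^2$ perturbation of the zero-input response $x_1$ that is supported in $t>0$ comes from an admissible input. That input is found by solving \eqref{ex} for $u(t)$ in steps of length $\tau_4$. At a fixed $t>\max_i\sigma_i$, the points $x(t-\sigma_i)$ thus vary independently over open sets, so each $g_i$ is constant on an open set. The functions $1,x_1,x_2,|\sin x_1|,|\sin x_2|,y|y|$ are linearly independent on every open set, so all coefficients vanish.

By Theorem \ref{Th3}, a telegraph input of any amplitude almost surely gives exponential identification of the number of delays, their values, all coefficients and the state.

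\emph{Noise gain.} Take $a_2=0$ and zero initial data. Compare \eqref{ex} with the plant in which $\tau_2$ is replaced by $\tau_2+\epsilon$ and $a_2$ by $-0.1\epsilon$. Since $\dot x_1=x_2$ is Lipschitz,
\[
x_1(s-\epsilon)+\epsilon x_2(s-\epsilon)-x_1(s)=O(\epsilon^2)
\]
uniformly in $s$. By the disturbance gain above, the two outputs differ by $O(\epsilon^2)$ for all time. Noise of order $\epsilon^2$ thus hides a delay error $\epsilon$. Uniformly near this plant, no identifier has an error of smaller order than $\sqrt{\bar w}$.

\section{Conclusions}\label{sec8}

For matched plants with bounded solutions that satisfy a parameter-free LMI, no grid of candidate delays is needed. Under weak excitation, the number of delays, their real values, the matrices and the state are recovered from the output. The rate is exponential when the regressor settles exponentially to a recurrent regime, or when an analytic plant with property (P3) is driven by input \eqref{probe}. For locally Lipschitz nonlinearities, a telegraph input almost surely supplies the excitation under a necessary identifiability condition. For identifiable analytic plants, noise-free parameter convergence holds even without matching. A rate in that last case, and an efficient implementation of the global minimization, are not obtained here.

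\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Belkoura, L. and Orlov, Y. (2002). Identifiability analysis of linear delay-differential systems. \emph{IMA J. Math. Control Inform.}, 19, 73--81.
\item Belkoura, L., Richard, J.-P. and Fliess, M. (2009). Parameters estimation of systems with delayed and structured entries. \emph{Automatica}, 45.
\item Bierstone, E. and Milman, P. (1988). Semianalytic and subanalytic sets. \emph{Publ. Math. IH\'ES}, 67, 5--42.
\item Boull\'e, N., Halikias, D., Otto, S.E. and Townsend, A. (2026). One-shot identification of analytic systems. arXiv:2611.30470.
\item Chhaibi, R. and Ekren, I. (2016). The H\"ormander condition for delayed stochastic differential equations. arXiv:1610.05229.
\item Chong, M.S., Ne\v si\'c, D., Postoyan, R. and Kuhlmann, L. (2015). Parameter and state estimation of nonlinear systems using a multi-observer under the supervisory framework. \emph{IEEE Trans. Automat. Control}, 60.
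\item Corless, M. and Tu, J. (1998). State and input estimation for a class of uncertain systems. \emph{Automatica}, 34.
\item Fran\c coise, J.-P. and Yomdin, Y. (1997). Bernstein inequalities and applications to analytic geometry and differential equations. \emph{J. Funct. Anal.}, 146.
\item Furtat, I. and Orlov, Y. (2020). Adaptive identification of nonlinear time-delay systems using output measurements. arXiv:2005.01943.
\item Gunning, R.C. and Rossi, H. (1965). \emph{Analytic Functions of Several Complex Variables}. Prentice-Hall.
\item Jauberthie, C. and Trav\'e-Massuy\`es, L. (2010). A sufficient condition to test identifiability of a nonlinear delayed-differential model with constant delays and multi-inputs. arXiv:1009.1742.
\item Kuksin, S., Nersesyan, V. and Shirikyan, A. (2020). Exponential mixing for a class of dissipative PDEs with bounded degenerate noise. \emph{Geom. Funct. Anal.}, 30.
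\item Norris, J. (1986). Simplified Malliavin calculus. In \emph{S\'eminaire de Probabilit\'es XX}. Springer.
\item Orlov, Y., Belkoura, L., Richard, J.-P. and Dambrine, M. (2003). Adaptive identification of linear time-delay systems. \emph{Int. J. Robust Nonlinear Control}, 13, 857--872.
\item Sastry, S. and Bodson, M. (1989). \emph{Adaptive Control: Stability, Convergence, and Robustness}. Prentice-Hall.
\item Schiller, J.D. and M\"uller, M.A. (2023). Nonlinear moving horizon estimation for robust state and parameter estimation. arXiv:2312.13175.
\item Sontag, E.D. and Wang, Y. (2008). Uniformly universal inputs. In \emph{Analysis and Design of Nonlinear Control Systems}. Springer.
\item Sussmann, H.J. (1979). Single-input observability of continuous-time systems. \emph{Math. Systems Theory}, 12, 371--393.
\item Taghavifar, H. and Delgado Aguilar, B. (2026). Adaptive observer of nonlinear one-sided Lipschitz systems using estimated state regressors with finite excitation. arXiv:2608.30977.
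\item Titchmarsh, E.C. (1986). \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.
\item Tyukin, I.Y., Steur, E., Nijmeijer, H. and van Leeuwen, C. (2013). Adaptive observers and parameter estimation for a class of systems nonlinear in the parameters. \emph{Automatica}, 49.
\item Zheng, G., Barbot, J.-P. and Boutat, D. (2013). Identification of the delay parameter for nonlinear time-delay systems with unknown inputs. \emph{Automatica}, 49.
\end{list}

\end{document}
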